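\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}

\title{Branching averages and a converse of the replica symmetry breaking bound on random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The cavity functional of the Ising spin glass on a random regular graph is built from one non-linear average, Parisi's recursion, whose continuous form is Concetti's martingale functional. We ask which other averages could be used. For finitely many levels of finitely valued noise, we find all averages that are monotone, additive over independent sites and gauge invariant. They are branching versions of Parisi's recursion. We then prove a converse of the Guerra--Franz--Leone bound. An average makes the cavity functional an upper bound on the pressure, for all one-site weights depending on the hierarchical noise, if and only if it is a mixture of unbranched recursions with $0\le x_1\le\dots\le x_r\le1$. It is enough to require the bound at one sufficiently high temperature. For extreme averages with parameters in $[0,1]$, the noise-dependent site weights can be traded for a $p$-spin interaction. Along dyadic grids, the surviving averages converge to mixtures of time changes of the martingale functional.
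\end{abstract}

\section{Introduction}

Replica symmetry breaking (RSB) prescribes an unusual way of averaging a free energy. The noise is divided into levels, and level $k$ is removed by the operation $x_k^{-1}\log\E e^{x_k(\cdot)}$, where $0\le x_1\le\dots\le x_r\le1$. M\'ezard and Parisi carried this prescription over to sparse graphs \cite{MP}. It gives upper bounds on the pressure \cite{Guerra,FL,FLT}, and these were recently shown to be sharp for a large class of Poisson-diluted models \cite{OpenAI,PanMP}.

In \cite{C1}, Concetti reorganized the theory on random regular graphs around the average itself. The pure states and their weights are eliminated. What remains is a non-linear expectation on a filtered probability space, applied once to a vertex term and once to an edge term. The construction has a gauge symmetry, since many cavity field functionals generate the same population of fields.

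Once the states are gone, one may ask whether this average is the only one that works. Three properties are needed to set up a cavity functional. The average must be monotone, it must add over independent sites, and it must respect the gauge symmetry. To be useful, it should also give a bound. We determine what these requirements allow.

\begin{itemize}
\item For finitely valued noise, the first three properties characterize \emph{branching} recursions (Theorem~\ref{t1}). At each level one may mix several continuations before exponentiating. With two levels, the extreme averages already form an infinite-dimensional family.
\item The bound, required for all one-site weights depending on the hierarchical noise, selects exactly the mixtures of Parisi's recursions (Theorem~\ref{t2}). The absence of branching, the ordering of the $x_k$ and their range are all forced at a single high temperature.
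\item Every other extreme average with parameters in $[0,1]$ also fails for an ordinary quenched pressure, once a suitable $p$-spin term is added to the Hamiltonian (Theorem~\ref{t3}).
\item Consistent families of surviving averages on dyadic grids converge to mixtures of time changes of the functional of \cite{C1} (Corollary~\ref{t4}).
\end{itemize}

The known characterizations of RSB start from a Gibbs measure. They derive its structure from quasi-stationarity \cite{RA,AA}, from the Ghirlanda--Guerra identities \cite{PanU} or, most recently, from the Franz--De Sanctis identities \cite{PanFdS}. We take the levels as given, but we assume no Gibbs measure, no recursion and no exponential form.

The closest result is due to Mu, Pomatto, Strack and Tamuz \cite{MPST}. Their classification of monotone additive statistics is the one-level case of Theorem~\ref{t1}, and we follow their plan of combining a comparison theorem with the Riesz theorem. Our comparison lemma is a variant of results of Aubrun and Nechita on the line \cite{AN} and of Fritz on ordered groups \cite{Fritz}; we prove it directly. Recursions with branches have been used to bound \emph{coupled copies} of a spin glass \cite{Tal,HS}. The direct half of Theorem~\ref{t2} is the usual interpolation argument. To our knowledge, the classification for several levels and the converse of the bound are new.

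Section 2 defines the model and the averages. Section 3 classifies the averages, and Section 4 decides which of them give a bound. Section 5 treats the continuous limit.

\section{The model}

Fix $c\ge3$. Let $G_N$ be the $c$-regular configuration model on $N$ vertices, with $cN$ even, and let $H(\sigma)=\sum_{ij}J_{ij}\sigma_i\sigma_j$, with independent uniform signs on the edges. An overline denotes the mean over the couplings and the graph. We put $\theta=\tanh\beta$.

We use one standard fact. If $b\ge0$ and $(c-1)\tanh b<1$, then
\begin{equation}\label{HT}
\frac1N\log\sum_\sigma e^{-bH(\sigma)}\longrightarrow \pi(b):=\log2+\frac c2\log\cosh b
\end{equation}
in probability and in mean. To see this, insert the edges one at a time. The edge $ij$ contributes $\log\cosh b+\log(1\pm\tanh b\,\langle\sigma_i\sigma_j\rangle)$. The absolute value of the correlation is at most the sum of $(\tanh b)^{\rm length}$ over self-avoiding paths from $i$ to $j$. This sum is $o(1)$ for all but $o(N)$ edges.

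\paragraph{Averages.}
A \emph{variable of depth $r$} is a real function $\phi(W^{(1)},\dots,W^{(r)})$ of independent, finitely valued random variables, called levels. For $r=0$ it is a number, which is its own \emph{nested law}. For $r\ge1$, its nested law is the law, over $W^{(1)}$, of the nested law of $\phi(W^{(1)},\cdot)$. This is the M\'ezard--Parisi tower of distributions, that is, the gauge invariant content of $\phi$.

We write $\phi\oplus\phi'$ for the sum of independent copies, with levels of equal rank grouped together, and $\phi^{\oplus n}$ for the $n$-fold sum. An \emph{average of depth $r$} is a real functional $\cE$ on these variables that fixes constants and is
\begin{itemize}
\item \emph{gauge invariant}: $\cE[\phi]$ depends only on the nested law of $\phi$;
\item \emph{monotone}: $\phi\le\phi'$ implies $\cE[\phi]\le\cE[\phi']$;
\item \emph{extensive}: $\cE[\phi\oplus\phi']=\cE[\phi]+\cE[\phi']$.
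\end{itemize}
The set $S_r$ of averages is convex, and it is compact for pointwise convergence.

For a real random variable $Y$, let $\Lambda_x[Y]=x^{-1}\log\E e^{xY}$. At $x=-\infty,0,+\infty$ this means the minimum, the mean and the maximum. Removing level $r$ by $\Lambda_{x_r}$, then level $r-1$ by $\Lambda_{x_{r-1}}$, and so on, defines an average $\cE_{\mathbf x}$. We call it a \emph{Parisi recursion} if $0\le x_1\le\dots\le x_r\le1$. The root variable of \cite{C1} is a level with $x=0$. Let $\mathcal P_r$ be the set of mixtures $\int\cE_{\mathbf x}\,\rho(d\mathbf x)$ of Parisi recursions. It is a compact convex subset of $S_r$.

\paragraph{The cavity functional.}
A \emph{weight} is a pair $\psi=(\psi(+),\psi(-))$ of non-negative variables with positive sum. It need not be normalized. For a sign $s$, the weight $\delta_s$ freezes the spin at $s$. If the vertices of a finite multigraph $G$ carry independent weights $\psi_v$, put
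\[
F_\cE(G)=\overline{\cE\Big[\log\sum_\sigma e^{-\beta H(\sigma)}\prod_v\psi_v(\sigma_v)\Big]}.
\]
Let $P_{N,\cE}(\chi)=F_\cE(G_N)/N$, where every vertex carries a copy of $\chi$. For $\chi\equiv1$ this is the usual quenched pressure, whatever $\cE$ is. A general $\chi$ is a hierarchical external field, of the kind present all along Guerra's interpolation.

The cavity functional is
\[
\Phi_\cE(\chi,\psi)=F_\cE(\text{star})-\frac c2F_\cE(\text{edge}).
\]
The star has $\chi$ at its centre and copies of $\psi$ at its $c$ leaves. The edge has copies of $\psi$ at both ends. For a Parisi recursion, $\chi\equiv1$ and $\psi(\sigma)=(1+\sigma\tanh\beta h)/2$, this is the $r$-RSB functional of \cite{C1}, up to the constant $\log2$.

We say that $\cE$ is \emph{variational at $\beta$} if
\begin{equation}\label{V}
\limsup_{N\to\infty}P_{N,\cE}(\chi)\le\Phi_\cE(\chi,\psi)\qquad\text{for all weights }\chi,\psi .
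\end{equation}

\section{The averages with finitely many levels}

In this section we describe $S_r$. The first subsection states the result. The second proves the existence of the representation. The third proves its uniqueness, by a device that is also the main tool of Section 4.

\subsection{Branching recursions}

For $r\ge1$ and $u=(x,\lambda)$ in the compact space $T_r=[-\infty,\infty]\times S_{r-1}$, define
\[
K_u[\phi]=\Lambda_x\big[\lambda[\phi(W^{(1)},\cdot)]\big].
\]
This is an average. The map $u\mapsto K_u$ is continuous. It is also injective: variables depending only on level 1 determine $x$, and variables not depending on it determine $\lambda$.

Since $K_{0,\lambda}$ is affine in $\lambda$, any mixture of such averages is again of this form. We call a measure on $T_r$ \emph{reduced} if its restriction to $\{x=0\}$ is a multiple, possibly zero, of a point mass.

\begin{theorem}\label{t1}
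A functional $\cE$ is an average of depth $r\ge1$ if and only if
\begin{equation}\label{rep}
\cE[\phi]=\int_{T_r}K_u[\phi]\,\mu(du)
\end{equation}
for a reduced Radon probability measure $\mu$. This measure is unique. The extreme points of $S_r$ are the $K_{x,\lambda}$ with $x\ne0$ and $\lambda$ arbitrary, and the $K_{0,\lambda}$ with $\lambda$ extreme.
\end{theorem}

Since $S_0$ is a single point, the theorem describes every $S_r$ by induction. The simplest branching example is
\[
\cE[\phi]=\frac1x\log\E\exp\Big(\frac{x}{2y}\log\E\big[e^{y\phi}\,\big|\,W^{(1)}\big]+\frac{x}{2y'}\log\E\big[e^{y'\phi}\,\big|\,W^{(1)}\big]\Big).
\]
For $x\neq0$ and $y\ne y'$ it is extreme, so it is not a mixture of averages $\cE_{\mathbf x}$.

\subsection{Comparison of large sums}

We identify variables with their nested laws and order them recursively. At depth $0$, $\preceq$ is the usual order. At depth $r$, $\phi'\preceq\phi$ means that the two laws on depth $r-1$ have a coupling supported on $\preceq$. By induction, this holds exactly when $\phi'$ and $\phi$ have versions on one space with $\phi'\le\phi$. The relation is transitive and compatible with $\oplus$.

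\begin{lemma}\label{HB}
For variables $a,b$ of depth $r$,
\[
d(b,a):=\lim_{n\to\infty}\frac1n\inf\{t:\ b^{\oplus n}\preceq a^{\oplus n}+t\}=\max_{\lambda\in S_r}\big(\lambda[b]-\lambda[a]\big).
\]
\end{lemma}

\begin{proof}
The limit exists by subadditivity, and the inequality $\ge$ is clear.

If $b'\oplus z\preceq a'\oplus z$, then replacing one summand at a time gives $b'^{\oplus m}\oplus z\preceq a'^{\oplus m}\oplus z$ for all $m$. Since $z$ is bounded, it follows that $d(b\oplus z,a\oplus z)=d(b,a)$. Hence $d$ is a function of the formal difference $b-a$. It is subadditive and positively homogeneous, so it extends to a sublinear function on the rational vector space generated by these differences.

By the Hahn--Banach theorem, some additive $\lambda\le d$ agrees with $d$ at $b-a$. The inequality $\lambda\le d$ makes $\lambda$ monotone and forces it to fix constants. Thus $\lambda\in S_r$.
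\end{proof}

\begin{lemma}\label{dom}
If $K_u[\phi']\le K_u[\phi]$ for all $u\in T_r$, then $\phi'^{\oplus n}\preceq\phi^{\oplus n}+o(n)$. In particular, $\cE[\phi']\le\cE[\phi]$ for all $\cE\in S_r$.
\end{lemma}

\begin{proof}
Let $\phi(W^{(1)},\cdot)$ take the values $a_i$ with probabilities $P_i>0$. Let $\phi'(W^{(1)},\cdot)$ take the values $b_j$ with probabilities $Q_j>0$. Let $M\ge1$ bound $|\phi|$ and $|\phi'|$. For probability vectors $p,q$, put
\[
\Delta(q,p)=\max_{\lambda\in S_{r-1}}\Big(\sum_jq_j\lambda[b_j]-\sum_ip_i\lambda[a_i]\Big).
\]
This function is $M$-Lipschitz in each argument for the $\ell^1$ norm. Call $p$ an $n$-type if $np$ has integer entries. Uniformly over $n$-types,
\begin{equation}\label{types}
\bigoplus_jb_j^{\oplus nq_j}\preceq\bigoplus_ia_i^{\oplus np_i}+n\Delta(q,p)+o(n).
\end{equation}
Indeed, fix $m$ and apply Lemma~\ref{HB} to the finitely many pairs of $m$-types. Each side of \eqref{types} differs from a multiple of the sum for a nearby $m$-type by $O(n/m+m)$ bounded summands. Now let $n\to\infty$ and then $m\to\infty$.

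\emph{Step 1.} We claim that
\begin{itemize}
\item[(i)] for every $q$ there is $p$ with $\KL(p|P)\le\KL(q|Q)$ and $\Delta(q,p)\le0$;
\item[(ii)] for every $p$ there is $q$ with $\KL(q|Q)\le\KL(p|P)$ and $\Delta(q,p)\le0$.
\end{itemize}
Let $I=\KL(q|Q)$. For each fixed $\lambda$, the Gibbs variational principle and the hypothesis give
\[
\max_{\KL(p|P)\le I}\sum_ip_i\lambda[a_i]=\inf_{x>0}\Big(K_{x,\lambda}[\phi]+\frac Ix\Big)\ge\inf_{x>0}\Big(K_{x,\lambda}[\phi']+\frac Ix\Big)\ge\sum_jq_j\lambda[b_j].
\]
The expression defining $\Delta$ is affine in $p$ and in $\lambda$, and both range over compact convex sets. The minimax theorem therefore gives one $p$ that works for all $\lambda$, which is (i). The same argument with $x<0$ gives (ii). Taking $q=Q$ in (i) shows that $\Delta(Q,P)\le0$.

\emph{Step 2.} Let $\hat p,\hat q$ be the empirical laws of $n$ samples from $P$ and from $Q$. Fix $\varepsilon\in(0,1)$. We show that, for large $n$, they can be coupled so that $\Delta(\hat q,\hat p)\le3M\varepsilon$ always. By Strassen's theorem, it suffices to prove
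\begin{equation}\label{hall}
\Prob(\hat q\in\mathcal U)+\Prob(\hat p\in\mathcal V)\le1
\end{equation}
for non-empty sets of $n$-types such that $\Delta>3M\varepsilon$ on $\mathcal U\times\mathcal V$.

Since $\Delta(Q,P)\le0$, either $\mathcal U$ is at distance at least $\varepsilon$ from $Q$, or $\mathcal V$ is at distance at least $\varepsilon$ from $P$. In the first case, let $q$ minimize $\KL(\cdot|Q)$ on $\mathcal U$, with value $I\ge\varepsilon^2/2$. Take $p$ from (i), and let $p'$ be an $n$-type nearest to $(1-\varepsilon)p+\varepsilon P$. Then
\[
\Delta(q,p')\le2M\varepsilon+o(1),\qquad \KL(p'|P)\le(1-\varepsilon)I+o(1).
\]
So $p'\notin\mathcal V$, and the standard estimates for types give
\[
\Prob(\hat p\notin\mathcal V)\ge e^{-n(1-\varepsilon)I-o(n)}\ge e^{-nI+o(n)}\ge\Prob(\hat q\in\mathcal U).
\]
The error terms are uniform in $\mathcal U$ and $\mathcal V$. The second case is symmetric, using (ii). This proves \eqref{hall}, and the lemma follows from \eqref{types}.
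\end{proof}

\begin{proof}[Proof of existence in Theorem~\ref{t1}]
Every mixture \eqref{rep} is an average. Conversely, let $\cE\in S_r$ and write $\hat\phi(u)=K_u[\phi]$. The functions $(\hat\phi-\hat\phi')/n$ form a rational subspace of $C(T_r)$ that contains the constants. By Lemma~\ref{dom}, the map
\[
(\hat\phi-\hat\phi')/n\longmapsto(\cE[\phi]-\cE[\phi'])/n
\]
is well defined and positive, and it fixes constants. It extends by continuity to the closure of this subspace, and then to a positive functional on $C(T_r)$. The Riesz theorem gives $\mu$. We make $\mu$ reduced by replacing its part on $\{x=0\}$ with an atom at the barycentre of that part.
\end{proof}

\subsection{Switches and uniqueness}

Let $\cE$ be given by \eqref{rep}. A \emph{switch} consists of two variables $A,B$ of depth $r$ and a bit $\iota$. Its \emph{set} $U\subset T_r$ is defined as follows. A point $u=(x,\lambda)$ with $x\ne0$ lies in $U$ when
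\[
\operatorname{sgn}(x)\big(K_u[A]-K_u[B]\big)>0.
\]
The points with $x=0$ lie in $U$ when $\iota=1$. We always require $\mu(x\ne0,\ K_u[A]=K_u[B])=0$. This holds after adding to $B$ any constant outside a countable set.

Given $n\ge2$, let $\zeta\in\{0,1\}$ be a coin at level 1 with $\Prob(\zeta\ne\iota)=1/n$. With independent ingredients, put
\[
g=\zeta A^{\oplus n}+(1-\zeta)B^{\oplus n}.
\]
The next lemma says that adding $g$ makes the components in $U$ see $\zeta=1$ and all others see $\zeta=0$.

\begin{lemma}\label{switch}
Let $(\zeta_v,g_v)$, $v\le N$, be independent copies of $(\zeta,g)$. Let $f(\mathbf z)$, $\mathbf z\in\{0,1\}^N$, be variables on a common space independent of them. Suppose that changing one coordinate of $\mathbf z$ changes $f$ by at most $L$. Then
\[
\Big|\cE\Big[\sum_vg_v+f(\boldsymbol\zeta)\Big]-N\cE[g]-\int_UK_u[f(\mathbf1)]\,d\mu-\int_{U^c}K_u[f(\mathbf0)]\,d\mu\Big|\le N\varepsilon_n,
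\]
where $\varepsilon_n\to0$ depends only on $L$, $\mu$ and the switch.
\end{lemma}

\begin{proof}
Let $u\in U$. The variable $f(\boldsymbol\zeta)$ lies between $f(\mathbf1)\pm L\sum_v(1-\zeta_v)$. Since $K_u$ is monotone and extensive, the error for $K_u$ is at most
\[
N\max_{t=\pm L}\big|K_u[g+t(1-\zeta)]-K_u[g]\big|.
\]
The maximum is at most $L$. It tends to zero as $n\to\infty$, because
\[
K_u[g+t(1-\zeta)]=\Lambda_x\big[\zeta\,nK_u[A]+(1-\zeta)(nK_u[B]+t)\big].
\]
Indeed, for $x\ne0$ the outcome $\zeta=1$ dominates, and for $x=0$ the outcome $\zeta=0$ has probability $1/n$. The same argument applies to almost every $u\notin U$, with the outcomes exchanged. Dominated convergence concludes the proof.
\end{proof}

A \emph{cell} is a finite intersection of sets of switches. Constant $A$ and $B$ give the sets $\{x>0\}$, $\{x<0\}$, $\{x\ge0\}$ and $\{x\le0\}$, so $\{x=0\}$ is a cell. Since $u\mapsto K_u$ is a homeomorphism onto its image, the open cells contain a base of the topology of $\{x\ne0\}$.

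\begin{proof}[End of the proof of Theorem~\ref{t1}]
Let two reduced measures represent $\cE$, and use switches allowed for both. Lemma~\ref{switch}, with $N=1$, $f(1)=\phi$ and $f(0)=0$, shows that $\int_UK_u[\phi]\,d\mu$ is the same for both measures. By iteration, this holds for every cell.

Taking $\phi=1$, the measures agree on an intersection-stable base of $\{x\ne0\}$. Being Radon, they agree on $\{x\neq0\}$. The cell $\{x=0\}$ identifies the remaining atom.

An extreme average is represented by a point mass, and if $x=0$ its $\lambda$ must be extreme. Conversely, uniqueness shows that all the listed averages are extreme.
\end{proof}

\section{The averages that give a bound}

We now decide which averages satisfy \eqref{V}. The first subsection recalls why Parisi recursions do. The second constructs trial weights that detect branching and misordering, and the third proves the converse. The last subsection returns to the ordinary quenched pressure.

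\begin{theorem}\label{t2}
Let $c\ge3$ and $\cE\in S_r$. The following are equivalent.
\begin{itemize}
\item[(a)] $\cE$ is variational at every $\beta>0$.
\item[(b)] $\cE$ is variational at one $\beta>0$ with $(c-1)\tanh\beta<1$.
\item[(c)] $\cE=\int\cE_{\mathbf x}\,\rho(d\mathbf x)$ for a probability measure $\rho$ on $\{0\le x_1\le\dots\le x_r\le1\}$.
\end{itemize}
The measure $\rho$ is unique.
\end{theorem}

\subsection{The interpolation bound}

We prove (c)$\Rightarrow$(a). For $0<x_1<\dots<x_r<1$, one has $\cE_{\mathbf x}[\phi]=\E\log\sum_\alpha v_\alpha e^{\phi_\alpha}$, where $(v_\alpha)$ is the Ruelle cascade and $(\phi_\alpha)$ is the population generated by $\phi$ \cite[Chapter 2]{PanBook}. Adding an edge $ij$ to a graph therefore changes $F_\cE$ by
\[
\log\cosh\beta-\sum_{k\ge1}\frac{\theta^{2k}}{2k}\,\overline{\E\langle\sigma_i\sigma_j\rangle^{2k}},
\]
where the bracket is the Gibbs average over $(\alpha,\sigma)$. This matrix is bounded by $\beta$ and conditionally negative semidefinite. Both properties pass to limits and mixtures, hence to all of $\mathcal P_r$.

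We use the following inequality of Salez \cite[Proposition 3]{Salez}. It is stated there for graph parameters, but its proof uses only these two properties of the increments. Suppose two groups of vertices carry $m$ half-edges each, with $m$ even. Then the mean of $F_\cE$ under uniform perfect matchings inside the groups exceeds its mean under a uniform matching between the groups by at most $7\beta\sqrt{m\log(1+m)}$.

Take $N$ vertices with weight $\chi$ and $c$ half-edges each, and $cN$ vertices with weight $\psi$ and one half-edge each. By extensivity,
\[
NP_{N,\cE}(\chi)+\frac{cN}2F_\cE(\text{edge})\le NF_\cE(\text{star})+o(N).
\]
This is \eqref{V}. The implication (a)$\Rightarrow$(b) is trivial.

\subsection{Detecting branching and misordering}

For a uniform sign $s$, let $\gamma(x)=\Lambda_x[\beta s]=x^{-1}\log\cosh(x\beta)$. This function is odd and strictly increasing on $[-\infty,\infty]$.

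\begin{lemma}\label{test}
Let $r\ge2$, $0<x\le1$ and $\lambda\in S_{r-1}$. Suppose that $\lambda$ is not of the form $K_{y,\lambda'}$ with $y\ge x$. Let $s$ be a uniform sign at level 1. Then some weight $\psi$ satisfies
\[
\Phi_{K_{x,\lambda}}(\delta_s,\psi)<\frac c2\gamma(x).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the reduced measure representing $\lambda$.

Suppose first that $\nu$ is a point mass at $(y,\lambda')$, so that $y<x$. Take $\psi=\delta_t$, with $t$ a uniform sign at level 2. The star gives $c\gamma(y)$ and the edge gives $\gamma(y)$. Hence $\Phi=\frac c2\gamma(y)<\frac c2\gamma(x)$.

Suppose now that $\nu$ is not a point mass. Then some switch for $\lambda$ has $a:=\nu(U)\in(0,1)$, since a reduced measure giving mass $0$ or $1$ to every cell is a point mass. Place its variables $(\zeta,g)$ at levels $2,\dots,r$. Let $t$ be a uniform sign at level 1, and take
\[
\psi=e^{g}\,\delta_{t(2\zeta-1)}.
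\]
Thus one part of $\nu$ sees the cavity spin $t$, and the other part sees $-t$.

Fix the couplings and level 1, and apply Lemma~\ref{switch} to $\lambda$. On the edge, the two reversals cancel. The inner average is
\[
2\lambda[g]-\beta Jt_1t_2+o(1).
\]
In the star, the centre is not reversed. The inner average is
\[
c\lambda[g]-(2a-1)\beta s\sum_{i=1}^cJ_it_i+o(1).
\]
The terms $\lambda[g]$ cancel in $\Phi$. As $n\to\infty$,
\[
\Phi\longrightarrow\frac cx\log\cosh\big((2a-1)x\beta\big)-\frac c2\gamma(x)<\frac c2\gamma(x).\qedhere
\]
\end{proof}

\subsection{The converse}

We prove (b)$\Rightarrow$(c) by induction on $r$, the case $r=0$ being empty. Fix $\beta$ as in (b), and let $\mu$ represent $\cE$.

\paragraph{The bound passes to cells.}
Let $U$ be the set of a switch with $\mu(U)>0$, and put $\cE_U=\mu(U)^{-1}\int_UK_u\,d\mu$. Apply \eqref{V} to the weights
\[
e^g\big(\zeta\chi+(1-\zeta)\delta_+\big),\qquad e^g\big(\zeta\psi+(1-\zeta)\delta_+\big).
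\]
Replacing one copy of $\chi$ or $\psi$ by $\delta_+$ changes the logarithm of the partition function by an amount bounded independently of $N$. So Lemma~\ref{switch} applies to $G_N$, to the star and to the edge.

The term $\cE[g]$ appears once on each side of \eqref{V}. When all weights equal $\delta_+$, the logarithm of the partition function is $-\beta\sum J_{ij}$, whose mean is zero. The error in Lemma~\ref{switch} is uniform in $N$ after division by $N$. Letting $n\to\infty$, we find that $\cE_U$ is variational. By iteration, the same holds for every cell of positive mass.

We will use the following consequence. Let $u_0=(x_0,\lambda_0)\in\operatorname{supp}\mu$, with $x_0\ne0$. Suppose that $P_{N,K_u}(\chi)$ converges to a continuous function $P(u)$ for $u\in\operatorname{supp}\mu$ near $u_0$. Dominated convergence on cells shrinking to $u_0$ then gives
\begin{equation}\label{point}
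P(u_0)\le\Phi_{K_{u_0}}(\chi,\psi)\qquad\text{for all }\psi .
\end{equation}

\paragraph{The first parameter lies in $[0,1]$.}
Let $(x,\lambda)\in\operatorname{supp}\mu$ with $x\ne0$, and let $s$ be a uniform sign at level 1.

Take $\chi=\delta_+$ and $\psi=\delta_s$. Then $P=0$ and $\Phi=\frac c2\gamma(x)$. By \eqref{point}, $x>0$.

Next take $\chi\equiv1$ and $\psi(\sigma)=(1+\eta s\sigma)/2$, with $\eta$ small. By \eqref{HT}, $P=\pi(\beta)$. Absorbing the couplings into the signs,
\[
\Phi-P=\Lambda_x[\log(1+Y)]-\frac c2\Lambda_x[\log(1+\theta\eta^2s)],
\]
where $Y=\theta^2\eta^2\sum_{i<j\le c}s_is_j+O(\eta^4)$ has mean zero. Therefore
\[
\Phi-P=\begin{cases}
\frac c4(x-1)\,\theta^2\eta^4\big((c-1)\theta^2-1\big)+O(\eta^6),&x<\infty,\\[3pt]
\frac c2\,\theta\eta^2\big((c-1)\theta-1\big)+O(\eta^4),&x=\infty.
\end{cases}
\]
Since $(c-1)\theta<1$, inequality \eqref{point} forces $x\le1$.

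\paragraph{The inner averages lie in $\mathcal P_{r-1}$.}
On variables that do not depend on level 1, $\cE_U$ acts as $\mu(U)^{-1}\int_U\lambda\,d\mu$. This average is therefore variational, and by induction it lies in $\mathcal P_{r-1}$.

The cell $\{x=0\}$ shows that the atom $K_{0,\lambda}$, if present, lies in $\mathcal P_r$. Since $\mathcal P_{r-1}$ is closed, shrinking cells show that $\lambda\in\mathcal P_{r-1}$ at every point $(x,\lambda)$ of the support with $x>0$.

\paragraph{There is no branching, and the parameters increase.}
Let $r\ge2$ and take $\chi=\delta_s$. For $u=(x,\lambda)$ with $0<x\le1$, \eqref{HT} gives
\[
P_{N,K_u}(\chi)=\frac1{xN}\,\overline{\log2^{-N}\sum_\sigma e^{-x\beta H(\sigma)}}\longrightarrow\frac c2\gamma(x).
\]
By \eqref{point} and Lemma~\ref{test}, each point of the support with $x>0$ has $\lambda=K_{y,\lambda'}$ with $y\ge x$. By Theorem~\ref{t1}, such a $\lambda$ is extreme. As it lies in $\mathcal P_{r-1}$, it is a single Parisi recursion, with first parameter $y$. So $K_{x,\lambda}$ is a Parisi recursion, which is also trivially true for $r=1$. Hence $\cE\in\mathcal P_r$.

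Finally, Theorem~\ref{t1} determines $\rho$ on $\{x_1>0\}$. It also determines the mass of $\{x_1=0\}$ and the inner average there, and induction determines the rest of $\rho$. This completes the proof of Theorem~\ref{t2}.\qed

\subsection{The ordinary quenched pressure}

The frozen spin $\delta_s$ of Lemma~\ref{test} can be produced by an ordinary glassy interaction. Let $p$ be even, and let $H_p$ be an independent centred Gaussian field with covariance $N(\sigma\cdot\sigma'/N)^p$. Consider the quenched pressure
\[
P_N^{\kappa,p}=\frac1N\,\E\,\overline{\log\sum_\sigma e^{-\beta H(\sigma)+\sqrt\kappa H_p(\sigma)}}.
\]
No hierarchical noise enters its definition.

Suppose that the first $k$ levels of $\cE$ are single steps $\Lambda_{x_1},\dots,\Lambda_{x_k}$ with finite parameters. Then $\cE$ still makes sense when level $k$ includes a standard Gaussian $z$. The cavity functional whose $p$-spin overlap jumps from $0$ to $1$ at level $k$ is
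\[
\Psi_\cE(k,\psi)=\Phi_\cE\big(e^{\sqrt{\kappa p}\,z\sigma},\psi\big)-\cE\big[\sqrt{\kappa(p-1)}\,z\big].
\]
For Parisi recursions it is an upper bound on the limiting pressure, by Guerra's interpolation \cite{Guerra} followed by that of Section 4.1.

We say that an average has \emph{parameters in $[0,1]$} if its measure is carried by pairs $(x,\lambda)$ with $x\in[0,1]$ and with $\lambda$ having the same property.

\begin{theorem}\label{t3}
Let $\beta>0$ satisfy $(c-1)\tanh\beta<1$. Let $\cE$ be an extreme average with parameters in $[0,1]$ that is not a Parisi recursion. Then there are a level $k$ as above, a weight $\psi$ and $\kappa>0$ such that, for all large even $p$,
\[
\Psi_\cE(k,\psi)<\liminf_{N\to\infty}P_N^{\kappa,p}.
\]
\end{theorem}

\begin{proof}
Write $\cE=K_{x,\lambda}$. If $x=0$, or if $\lambda=K_{y,\lambda'}$ with $y\ge x>0$, then $\lambda$ again satisfies the hypotheses, and we pass to it. No average of depth 1 satisfies them. So we reach a level $k$ at which the current $K_{x,\lambda}$ meets the conditions of Lemma~\ref{test}. Take $\psi$ from that lemma, placed at levels $k,\dots,r$.

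Let $h=\sqrt{\kappa p}\,z$ and $s=\operatorname{sgn}h$, so that $s$ is independent of $|h|$. Replacing the central weight $\delta_s$ by $e^{h\sigma}$ raises the logarithm of the partition function of the star by at most $|h|+e^{2c\beta-2|h|}$. As $p\to\infty$,
\[
\Lambda_x\big[|h|+e^{2c\beta-2|h|}\big]=\frac{x\kappa p}2+\frac{\log2}x+o(1).
\]
The term subtracted in $\Psi_\cE$ equals $x\kappa(p-1)/2$. By Lemma~\ref{test},
\begin{equation}\label{up}
\limsup_{p\to\infty}\Psi_\cE(k,\psi)<\frac{x\kappa}2+\frac{\pi(x\beta)}x.
\end{equation}

Put $e_*=\pi'(x\beta)$ and $S=\pi(x\beta)-x\beta e_*$. The inequality $b\tanh b-\log\cosh b\le\tanh^2b$ gives $S\ge\log2-c/(2(c-1)^2)>0$. Choose $\kappa=2S/x^2$. The right side of \eqref{up} is then $\beta e_*+\sqrt{2\kappa S}$.

The limit \eqref{HT} holds near $b=x\beta$ and is differentiable there. So, with high probability, there are $e^{N(S-o(1))}$ configurations with $-H/N=e_*+o(1)$. Select greedily among them a subset whose mutual overlaps have absolute value at most $1-\varepsilon$. For large $N$ it has at least $e^{NS_\varepsilon}$ elements, where $S_\varepsilon\to S$ as $\varepsilon\to0$. By Slepian's inequality, the expected maximum of $H_p$ on this subset is at least
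\[
N\sqrt{2S_\varepsilon\big(1-(1-\varepsilon)^p\big)}-o(N).
\]
Letting $N\to\infty$, then $p\to\infty$, and then $\varepsilon\to0$, we obtain
\[
\liminf_{p\to\infty}\liminf_{N\to\infty}P_N^{\kappa,p}\ge\beta e_*+\sqrt{2\kappa S}.
\]
Together with \eqref{up}, this proves the theorem.
\end{proof}

\section{The continuous limit}

In this section the levels are labelled by the dyadic times $D_n=\{0,2^{-n},\dots,1\}$. For each $n$, let $\cE^{(n)}$ be an average with these levels. We call the family \emph{consistent} if $\cE^{(n+1)}$ agrees with $\cE^{(n)}$ on variables depending only on the levels in $D_n$.

Let $\omega$ be a finite-dimensional Brownian motion on $[0,1]$ with an independent starting point. We regard $\omega(0)$ as level $0$, and the increments on $(t-2^{-n},t]$ as level $t$. A mixture of Parisi recursions acts on bounded Wiener functionals by the same formula as before.

\begin{corollary}\label{t4}
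Let $(\cE^{(n)})$ be a consistent family whose members satisfy condition (b) of Theorem~\ref{t2}. Then there is a unique law $\rho$ on non-decreasing functions $x:\bigcup_nD_n\to[0,1]$ such that $\cE^{(n)}=\int\cE_{x|D_n}\,\rho(dx)$ for all $n$. Extend $x$ to the other times by right limits. For every bounded Wiener functional $\phi$,
\[
\lim_{n\to\infty}\cE^{(n)}[\phi]=\int\Lambda_{x(0)}[Y^x_0]\,\rho(dx),
\]
where $Y^x$ is the bounded solution of
\begin{equation}\label{bsde}
dY_t=-\tfrac12x(t)|Z_t|^2\,dt+Z_t\cdot d\omega(t),\qquad Y_1=\phi .
\end{equation}
\end{corollary}

Equation \eqref{bsde} is the stationarity equation of Concetti's auxiliary variational problem with clock $x$ \cite{C2}. The functional of \cite{C1} is the case $x(t)=t$.

\begin{proof}
Theorem~\ref{t2} gives a unique measure for each $n$. By uniqueness these measures are consistent, and Kolmogorov's theorem gives $\rho$.

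Fix $x$, and let $x_n(t)$ be its value at the first point of $D_n$ not smaller than $t$. Then $x_n\to x$ almost everywhere. The Cole--Hopf transformation on each interval gives $\cE_{x|D_n}[\phi]=\Lambda_{x(0)}[Y_0^n]$, where $(Y^n,Z^n)$ solves \eqref{bsde} with $x_n$.

Equation \eqref{bsde} has a unique bounded solution $(Y,Z)$ \cite{Kob}. The martingale parts of $Y$ and $Y^n$ have BMO norms bounded in terms of $\|\phi\|_\infty$. Subtracting the two equations gives
\[
Y_0^n-Y_0=\frac12\,\E^{\mathbb Q_n}\Big[\int_0^1(x_n-x)|Z|^2\,dt\ \Big|\ \omega(0)\Big],
\]
where $\mathbb Q_n$ gives $\omega$ the drift $x_n(Z^n+Z)/2$. By the BMO bounds, the densities of the $\mathbb Q_n$ are bounded in some $L^{1+\varepsilon}$, and $\int|Z|^2dt$ has moments of all orders \cite{Kaz}. Hence $Y_0^n\to Y_0$ in $L^1$. All these variables are bounded by $\|\phi\|_\infty$, so dominated convergence finishes the proof.
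\end{proof}

\section{Summary and conclusion}

Monotonicity, extensivity and gauge invariance force the exponential form of the RSB average, but they allow it to branch. Branching enters through the minimax step of Lemma~\ref{dom}, where one tilt of the outer level must work against all continuations at once.

The variational bound removes this freedom. When it is required for all hierarchical one-site weights, it forces Parisi's recursion and the ordering of its parameters, up to mixtures. Along dyadic grids it leads to the martingale functional, up to mixtures and changes of clock.

Our converse uses either hierarchical weights or an additional $p$-spin term. We have not determined which averages bound the pressure of the zero-field $\pm J$ model alone, and that class may be larger.

\begin{thebibliography}{99}
\bibitem{C1} F. Concetti, The full replica symmetry breaking in the Ising spin glass on random regular graph, arXiv:1712.00367.
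\bibitem{C2} F. Concetti, Properties of the full replica symmetry breaking free energy functional of the Ising spin glass on random regular graph, arXiv:1908.03820.
\bibitem{MP} M. M\'ezard and G. Parisi, The Bethe lattice spin glass revisited, Eur. Phys. J. B 20 (2001).
\bibitem{Guerra} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Comm. Math. Phys. 233 (2003).
\bibitem{FL} S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems, J. Stat. Phys. 111 (2003).
\bibitem{FLT} S. Franz, M. Leone and F. L. Toninelli, Replica bounds for diluted non-Poissonian spin systems, J. Phys. A 36 (2003).
\bibitem{OpenAI} OpenAI, The M\'ezard--Parisi formula for diluted spin glasses, preprint (2026), github.com/openai/math.
\bibitem{PanMP} D. Panchenko, The M\'ezard--Parisi formula, arXiv:2610.39545.
\bibitem{RA} A. Ruzmaikina and M. Aizenman, Characterization of invariant measures at the leading edge for competing particle systems, Ann. Probab. 33 (2005).
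\bibitem{AA} L.-P. Arguin and M. Aizenman, On the structure of quasi-stationary competing particle systems, Ann. Probab. 37 (2009).
\bibitem{PanU} D. Panchenko, The Parisi ultrametricity conjecture, Ann. of Math. 177 (2013).
\bibitem{PanFdS} D. Panchenko, The M\'ezard--Parisi ansatz via the Franz--De Sanctis identities, arXiv:2612.20232.
\bibitem{MPST} X. Mu, L. Pomatto, P. Strack and O. Tamuz, Monotone additive statistics, Econometrica 92 (2024), arXiv:2102.00618.
\bibitem{AN} G. Aubrun and I. Nechita, Stochastic domination for iterated convolutions and catalytic majorization, Ann. Inst. H. Poincar\'e Probab. Statist. 45 (2009).
\bibitem{Fritz} T. Fritz, The asymptotic comparison of random walks on topological abelian groups, arXiv:2004.13655.
\bibitem{Tal} M. Talagrand, The Parisi formula, Ann. of Math. 163 (2006).
\bibitem{HS} B. Huang and M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, arXiv:2110.07847.
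\bibitem{PanBook} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}, Springer (2013).
\bibitem{Salez} J. Salez, The interpolation method for random graphs with prescribed degrees, Combin. Probab. Comput. 25 (2016), arXiv:1404.6647.
\bibitem{Kob} M. Kobylanski, Backward stochastic differential equations and partial differential equations with quadratic growth, Ann. Probab. 28 (2000).
\bibitem{Kaz} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer (1994).
\end{thebibliography}

\end{document}
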